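# The Price of Stale Messages: Sharp Convergence Thresholds for Implicit Neural Sheaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks can compute their equilibria from stale messages, and neural sheaves enrich them with signed, matrix-valued edge maps. How far are these two advantages compatible? Soft sheaf consensus, $h\leftarrow\gamma Ph+s$, converges synchronously for every gain $0\le\gamma<1$. We prove that its convergence threshold under arbitrary bounded delays, over all graphs and all normalized sheaves with $d$-dimensional stalks, is exactly $1/\lambda(d)$. Here $\lambda(d)$ is the maximal absolute projection constant of Banach space theory. The threshold is $3/4$ for $d=2$, $(\sqrt5-1)/2$ for $d=3$, and of order $d^{-1/2}$ in general. Below it, nonlinear state-dependent edge transformations also converge. Above it, no smooth weight-shared architecture with the standard staleness guarantee computes the same equilibrium, and matching its Jacobian to accuracy $\varepsilon$ takes width $\Theta(\log(1/\varepsilon))$. If messages arrive in order, the threshold becomes $\Theta(1/\log d)$, and remains $3/4$ for $d=2$. Finally, when global sections span the stalks, sheaf diffusion is stable under all bounded delays if and only if it splits into scalar averaging processes.

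## 1 Introduction

An implicit graph neural network (GNN) repeats one local update until the node states stop changing (Gu et al., 2020). Its output is defined by an equation, so nodes need not agree on which iteration they are performing. This makes implicit models natural for distributed inference with delayed communication (Solodova et al., 2025).

Sheaf propagation replaces scalar edge weights by matrices (Hansen and Ghrist, 2019; Bodnar et al., 2022). Bourgerie et al. (2026) ask whether implicit GNNs can use these richer transformations and keep their convergence guarantees. They propose SheafDEQ and argue that it tolerates bounded staleness without spectral constraints. They interpret its equilibrium through *soft sheaf consensus*,

$$h\leftarrow\gamma Ph+s,\qquad h^\star=(I-\gamma P)^{-1}s, \tag{1}$$

where $P$ is the sheaf propagation operator and $s$ is the input. The gain $\gamma$ sets the range of the layer, which averages over $\gamma/(1-\gamma)$ propagation steps. The case $\gamma=1$, $s=0$ is sheaf diffusion, or *hard sheaf consensus*.

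For scalar edge weights, (1) tolerates all bounded delays whenever $0\le\gamma<1$, so long range and staleness do not conflict. We show that they do conflict for matrix-valued maps, and we measure the conflict exactly.

Our contributions are:

- We prove that the worst-case threshold for (1) is the reciprocal of a classical constant, $\lambda(d)$. The same constant certifies a class of adaptive nonlinear layers. For in-order delivery we determine the threshold up to absolute constants, and exactly for $d=2$.
- We characterize the differentiable updates that have the standard staleness guarantee. We deduce that extra width, smooth nonlinearities and smoothly adaptive maps cannot move the threshold $1/\lambda(d)$.
- We prove a rigidity theorem for individual sheaves. If hard consensus is stable under all bounded delays, the global sections have a basis that is orthogonal at every node and every edge.

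Section 2 gives background, Section 3 states the results, and Section 4 works through examples. All proofs are in Appendix A.

## 2 Background and Related Work

**Normalized sheaves.** Let $G=(V,E)$ be a finite simple graph. A sheaf has node stalks $\mathbb R^d$, Euclidean edge stalks of any finite dimension, and restriction maps $F_{ve}$. A *global section* $x$ satisfies $F_{ve}x_v=F_{ue}x_u$ on every edge $e=\{u,v\}$. We call the sheaf *normalized* if $D_v:=\sum_{e\ni v}F_{ve}^\top F_{ve}\preceq I$ for every $v$. Its propagation operator is the identity minus the sheaf Laplacian:

$$P_{vv}=I-D_v,\qquad P_{vu}=F_{ve}^\top F_{ue}.$$

After scaling factors are absorbed into the maps, this covers the block normalization of Bodnar et al. (2022), the normalization of SheafDEQ, and diffusion with a small step size.

Stack the maps $F_{ve}$ and $(I-D_v)^{1/2}$ into a matrix $U_v$, and put $U=\bigoplus_vU_v$. Then

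$$U_v^\top U_v=I_d,\qquad P=U^\top\Sigma U, \tag{2}$$

where the permutation $\Sigma$ exchanges the two copies of each edge coordinate and fixes the other rows. In particular, $\|P\|\le1$. Unmarked norms are Euclidean or spectral, and $\rho$ denotes spectral radius.

**Bounded staleness.** We use the model of Bertsekas and Tsitsiklis (1989), as do Bourgerie et al. A node $v$ that updates in slot $t$ uses its own current state and the state of each neighbour $u$ at a time $\tau_{vu}(t)\in\{0,\dots,t\}$. A schedule is *$B$-bounded* if every node updates in every $B$ consecutive slots and $t-\tau_{vu}(t)<B$. It is *bounded* if this holds for some $B$. It is *in order* if every $\tau_{vu}$ is nondecreasing.

Call an equilibrium $z^\star$ *robust* if there are $C$, $\mu<1$ and a neighbourhood of $z^\star$ such that

$$\|z(t)-z^\star\|\le C\mu^{t/B}\|z(0)-z^\star\| \tag{3}$$

for every $B$, every $B$-bounded schedule and every $z(0)$ in that neighbourhood. This is the guarantee that contraction arguments provide. Indeed, suppose that an update shrinks the distance to $z^\star$ by a factor $\theta<1$ in a *block-maximum norm* $\max_v\|z_v\|_v$. Then the error bound shrinks by $\theta$ every $2B$ slots. Thompson-metric contractions are an instance, in logarithmic coordinates.

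**Projection constants.** The constant $\lambda(d)$ is the least number such that every $d$-dimensional subspace of every real Banach space is the range of a projection of norm at most $\lambda(d)$. Vectors $f_1,\dots,f_N\in\mathbb R^d$ form a *Parseval frame* if $\sum_if_if_i^\top=I$. We use the formula

$$\lambda(d)=\sup\{\rho(|Q|):Q\text{ is the Gram matrix of a finite Parseval frame in }\mathbb R^d\}, \tag{4}$$

where $|Q|$ is the entrywise absolute value (Chalmers and Lewicki, 2009; see Deręgowska and Lewandowska, 2023, Theorem 1.1). One has $\sqrt{2d/\pi}\le\lambda(d)\le\sqrt d$ (Grünbaum, 1960; Kadec and Snobar, 1971). Grünbaum's conjecture $\lambda(2)=4/3$ was proved by Chalmers and Lewicki (2010). The values for $d=3,7,23$ in Table 1 are from Deręgowska and Lewandowska (2023).

**Relation to prior work.** Chazan and Miranker (1969) characterize asynchronous convergence of scalar linear iterations by $\rho(|A|)<1$. For vector-valued nodes, block-maximum contraction is the standard sufficient condition (Frommer and Szyld, 2000). Our converse uses the 1-radius of a matrix family and its adapted norms (Protasov, 1997; Morris, 2016).

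The closest work on sheaves is Zhao et al. (2025), who prove that asynchronous sheaf diffusion converges for a given delay bound if the step size is small enough. Theorem 3.6 shows that, in general, no step size works for all delay bounds. It parallels the rigidity of maximum principles for parabolic systems (Kresin and Maz'ya, 2012).

Our in-order analysis uses an interpolation seminorm of the kind studied by Pisier and Xu (1987). The estimate we need is a relative of their results and of the Rademacher–Menshov inequality, and we prove it directly. We do not use the convergence theorem of Bourgerie et al., for a reason explained in Section 4.

| $d$ | 1 | 2 | 3 | 7 | 23 | large |
|---|---|---|---|---|---|---|
| $\lambda(d)$ | $1$ | $4/3$ | $(1+\sqrt5)/2$ | $5/2$ | $14/3$ | $\Theta(\sqrt d)$ |
| Threshold $\gamma$ | $1$ | $3/4$ | $(\sqrt5-1)/2$ | $2/5$ | $3/14$ | $\Theta(1/\sqrt d)$ |
| Range $\gamma/(1-\gamma)$ | $\infty$ | $3$ | $(1+\sqrt5)/2$ | $2/3$ | $3/11$ | $\Theta(1/\sqrt d)$ |

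*Table 1: Worst-case thresholds under bounded staleness, from Theorem 3.1.*

## 3 Sheaf equilibria under staleness

### 3.1 The exact threshold

Let $\gamma_{\rm any}(d)$ be the largest $\gamma_0\le1$ with the following property. For every $0\le\gamma<\gamma_0$, iteration (1) converges to $h^\star$ for every graph, normalized sheaf with node stalks $\mathbb R^d$, input, initial state and bounded schedule.

The extremal examples come from frames. Given a Parseval frame $f_1,\dots,f_N$ of nonzero vectors, a *frame graph* is an $N$-regular graph with a proper $N$-edge-colouring. Both restriction maps of an edge of colour $c$ are $f_c^\top$. Thus $P_{vv}=0$ and $P_{vu}=f_cf_c^\top$. The graph $K_{N,N}$ is an example.

**Theorem 3.1 (Exact threshold).** *For every $d\ge1$,*

$$\gamma_{\rm any}(d)=\frac1{\lambda(d)}.$$

*For each $\gamma\in(1/\lambda(d),1)$ there is a frame graph on which (1) diverges exponentially under a bounded schedule. On the same graph, for every $\eta\in(0,1]$, the damped update $h\leftarrow(1-\eta)h+\eta(\gamma Ph+s)$ has an unbounded run under some bounded schedule.*

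A node turns incoming edge coordinates into outgoing ones through a Gram matrix $Q$, which has norm one. That bound depends on cancellation between signed terms. Stale messages can undo the cancellation and replace $Q$ by $|Q|$.

The convergence half extends to adaptive layers with $q$ channels, $H_v\in\mathbb R^{d\times q}$. For a matrix $Y$, let $[Y]$ be the vector of its row norms. Let $\phi$ be a local map on the rows of $UH$: its rows at $v$ depend only on rows at $v$ and at the neighbours of $v$. It may gate, mix or reverse edge coordinates according to the current state.

**Proposition 3.2 (Adaptive layers).** *Suppose that $[\phi(Y)-\phi(Y')]\le\Gamma[Y-Y']$ entrywise for all $Y,Y'$ and a nonnegative matrix $\Gamma$. If $\lambda(d)\|\Gamma\|<1$, then, for every input $X$,*

$$H\leftarrow U^\top\phi(UH)+X$$

*is a contraction in a block-maximum norm. It therefore has a unique equilibrium, and (3) holds from every initial state. If $\sqrt d\,\|\Gamma\|<1$, this remains true when the update is followed by any nodewise map that is 1-Lipschitz in Frobenius norm.*

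Iteration (1) is the case $\phi(Y)=\gamma\Sigma Y$, so the constant $\lambda(d)$ is optimal.

### 3.2 In-order delivery

The schedules behind Theorem 3.1 may deliver an old value after a newer one. Define $\gamma_{\rm ord}(d)$ in the same way as $\gamma_{\rm any}(d)$, using only in-order schedules.

**Theorem 3.3 (In-order threshold).** *There is an absolute constant $c>0$ such that, for every $d\ge2$,*

$$\frac c{\log(2d)}\le\gamma_{\rm ord}(d)\le\frac\pi{\log(2d-1)}.$$

*Moreover, $\gamma_{\rm ord}(2)=3/4$. The upper bounds use schedules in which all nodes update in every slot and links are refreshed in round-robin order.*

Discarding out-of-order messages thus reduces the loss in gain from order $\sqrt d$ to order $\log d$. It does not remove the dependence on $d$.

### 3.3 Robustness forces contraction

Let $A$ be a block matrix with $A_{vu}=0$ unless $u=v$ or $u\sim v$. Node dimensions may differ. A *walk* $\omega=(v_0,\dots,v_k)$ may stay at a node for a step, which we call a *loop*. Put

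$$A_\omega=A_{v_kv_{k-1}}\cdots A_{v_1v_0},\qquad Z_k(A)=\sum_{|\omega|=k}\|A_\omega\|,\qquad\rho_1(A)=\lim_{k\to\infty}Z_k(A)^{1/k}.$$

By submultiplicativity, the limit exists and equals the infimum. For scalar blocks, $\rho_1(A)=\rho(|A|)$.

**Theorem 3.4 (Characterization of robustness).**

*(a) Let a local update be differentiable at an equilibrium, with Jacobian $A$. The following are equivalent: (i) the equilibrium is robust; (ii) $\rho_1(A)<1$; (iii) $A$ is a contraction in some block-maximum norm.*

*(b) If $\rho_1(A)>1$ and $\rho(A_{vv})<1$ for all $v$, then $h\leftarrow Ah$ has an unbounded run under some bounded schedule.*

### 3.4 No smooth architecture passes the threshold

A different update might reach the equilibrium (1) through a wider hidden state. To cover this possibility, let a *model of width $w$* be any pair of $C^1$ maps

$$z_v\leftarrow T(z_v,z_{v\cdot1},\dots,z_{v\cdot N};s_v)\in\mathbb R^w,\qquad\widehat h_v=r(z_v,s_v)\in\mathbb R^d,$$

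shared by all nodes of all frame graphs of a given frame. Here $v\cdot c$ is the neighbour of $v$ along colour $c$. The maps may depend arbitrarily on the frame and on $\gamma$.

Call the model *robust* if, at zero input, it has a constant equilibrium that is robust on at least one frame graph. By symmetry, the equilibrium is automatically constant if it is unique on the $N$-cube. The proof shows that this equilibrium extends to a differentiable function of $s$ on every frame graph $G$. Let $\widehat R_G$ be the Jacobian of the output at $s=0$, and put $R_G=(I-\gamma P)^{-1}$.

**Theorem 3.5 (Architecture-independent converse).** *Let $1/\lambda(d)<\gamma<1$. There are a Parseval frame in $\mathbb R^d$ and a constant $c>0$ such that every robust model of width $w\ge1$ satisfies*

$$\sup_G\max_{u,v}\|(\widehat R_G-R_G)_{vu}\|\ge c^{\,w}.$$

*In particular, no robust model computes (1) exactly on all frame graphs. Conversely, a robust linear model of width $kd$ has error at most $\gamma^k/(1-\gamma)$.*

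Below the threshold, width $d$ gives the exact answer. Above it, the necessary width is $\Theta(\log(1/\varepsilon))$, the same order as storing every layer of an explicit network.

### 3.5 Rigidity of hard consensus

Call a normalized sheaf *staleness-stable* if every run of $h\leftarrow Ph$ under a bounded schedule is bounded.

**Theorem 3.6 (Rigidity).** *The global sections of a staleness-stable sheaf have a basis $x^1,\dots,x^m$ such that*

$$\langle x^i_v,x^j_v\rangle=0,\qquad\langle F_{ve}x^i_v,F_{ve}x^j_v\rangle=0\qquad(i\ne j,\ v\in V,\ e\ni v). \tag{5}$$

*If the global sections span every node stalk, then the existence of such a basis is also sufficient. In that case, in the coordinates $h_v=\sum_ic^i_vx^i_v$, diffusion consists of independent scalar convex averaging processes.*

## 4 Worked examples

**Six nodes and delay three.** Take $K_{3,3}$ with the frame $\sqrt{2/3}\,u_c$, where $u_t=(\cos\frac{\pi t}3,\sin\frac{\pi t}3)$ and colours are taken modulo 3. Set $s=0$ and give the two sides states $\pm h(t)$. To compute $h(t)$, each link delivers the state from whichever of the times $t-2,t-3,t-4$ matches its colour. Negative times are read as time zero. Each link is therefore refreshed every third slot, in order.

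The quantity $y_t=u_t^\top h(\max\{t,0\})$ satisfies

$$y_t=\tfrac\gamma3\,(y_{t-2}+2y_{t-3}+y_{t-4}),\qquad t\ge1.$$

For $h(0)=(0,-1)$, the values $y_{-3},\dots,y_0$ are $0,\frac{\sqrt3}2,\frac{\sqrt3}2,0$. The run is unbounded exactly when $\gamma>3/4$.

**SheafDEQ.** On the same graph, use the unit-Frobenius maps $u_cu_c^\top$, selected by edge features. The scalar degree normalization of Bourgerie et al. gives the operator $P'=(I+P)/2$. With two channels and zero injection, one instance of their update is

$$H\leftarrow\tanh(\gamma P'HW)+\beta\mathbf1,\qquad W=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

For $0\le\gamma<1$ this is a Euclidean contraction with unique equilibrium $\beta\mathbf1$. By (6) below, its Jacobian there has $\rho_1\ge7\gamma/6$. For $6/7<\gamma<1$ and every shift $\beta$, the equilibrium is therefore not robust.

In particular, the update is not a Thompson contraction, as their convergence proof asserts. The subhomogeneity inequality they take from Sittoni and Tudisco (2024) bounds $|Jz|$ for the Jacobian $J$. Thompson contraction requires a bound on $|J|z$.

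**Matrix-weighted consensus and localization.** Consider

$$h_v\leftarrow h_v+\eta\sum_{u\sim v}W_{uv}(h_u-h_v),\qquad W_{uv}=W_{vu}\succeq0,\qquad\eta\sum_uW_{uv}\preceq I.$$

Constant vectors are global sections, so both directions of Theorem 3.6 apply. For positive definite weights on a connected graph, the iteration is staleness-stable if and only if all weights commute, however small $\eta>0$ is. For semidefinite weights, those meeting at a node must commute.

Linearized localization from distances has $W_{uv}=p_{uv}p_{uv}^\top$, where $p_{uv}$ is the edge direction. It fails to be staleness-stable as soon as two edges at a node are neither parallel nor perpendicular.

## 5 Conclusion

Matrix-valued propagation has an exact cost under staleness. The worst-case admissible gain falls by the factor $\lambda(d)$, no smooth weight-shared redesign recovers it, and in-order delivery reduces the factor to $\Theta(\log d)$. A long-range sheaf layer that must work on every sheaf needs something further, such as a known delay bound or explicit synchronization.

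These are worst-case results, and random delays may be more benign. We have not determined the exact in-order threshold for $d\ge3$. The converses in Theorems 3.4–3.6 allow reordered messages. Theorem 3.5 does not cover node identifiers or updates that are nonsmooth at equilibrium.

## A Additional theory and proofs

When studying convergence of (1), we subtract $h^\star$ and take $s=0$. We write $1_v$ for the projection onto the coordinates of node $v$.

### A.1 Proof of Proposition 3.2

For a nonnegative vector $t$ indexed by the rows of $U$, put $\Psi(t)=|UU^\top|\,\Gamma t$. The matrix $|UU^\top|$ is symmetric and block diagonal. By (2) and (4), its norm is at most $\lambda(d)$.

If a nodewise map is present, instead put $\Psi(t)_i=\|f_i\|\,\|(\Gamma t)_v\|$. Here $f_i^\top$ is a row of $U_v$, and $(\Gamma t)_v$ collects the entries belonging to $v$. Since $\sum_i\|f_i\|^2=d$ at each node, $\|\Psi(t)\|\le\sqrt d\,\|\Gamma\|\|t\|$.

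In both cases $\Psi$ is continuous, monotone and sublinear, with $\|\Psi(t)\|\le\theta\|t\|$ for some $\theta<1$. The update $T$ satisfies

$$[U(T(H)-T(H'))]\le\Psi([U(H-H')]).$$

Choose $\mu\in(\theta,1)$ and set $t=\sum_{k\ge0}\mu^{-k}\Psi^k(\mathbf1)$. Then $t\ge\mathbf1$ and $\Psi(t)\le\mu t$. Because $U_v$ is injective, $\|H_v\|_v=\max_i[U_vH_v]_i/t_i$ is a norm. The displayed inequality shows that $T$ is a $\mu$-contraction in the resulting block-maximum norm. ∎

### A.2 Proof of Theorem 3.1

Proposition 3.2 with $\Gamma=\gamma\Sigma$ gives convergence for $\gamma<1/\lambda(d)$.

Let $1/\lambda(d)<\gamma<1$. By (4), there is a Parseval frame of nonzero vectors with $\gamma\rho(|Q|)>1$. On a frame graph, let all nodes start in the same state and follow the same schedule. They then share a state $h(t)$, and

$$f_j^\top h(t+1)=\gamma\sum_cQ_{jc}\,f_c^\top h(\tau_c(t)).$$

Choose $h(0)$ orthogonal to no $f_c$, and take one synchronous step, so that $h(1)=\gamma h(0)$. These two states form the first block. For any block of states, let $r_c$ be the maximum minus the minimum of $f_c^\top h$ on that block. The first block has $r>0$.

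Compute each later block of $2N$ states from the preceding block. For each $j$, choose the times $\tau_c$ once to maximize the displayed sum and once to minimize it. The new vector of ranges is $\gamma|Q|r$. The ranges therefore grow exponentially, while all delays are below $4N$.

For the damped update, put $a_c=\|f_c\|>0$. Then $Z_j(P)=|V|\,a^\top|Q|^{j-1}a$ for $j\ge1$, so $\rho_1(P)=\rho(|Q|)$. For $A=(1-\eta)I+\eta\gamma P$, choosing the positions of the loops gives

$$Z_k(A)=\sum_j\binom kj(1-\eta)^{k-j}(\eta\gamma)^jZ_j(P)\ge\bigl(1-\eta+\eta\gamma\rho(|Q|)\bigr)^k. \tag{6}$$

This inequality holds for every $\gamma\ge0$. In the present case it gives $\rho_1(A)>1$, and Theorem 3.4(b) applies. ∎

### A.3 Proof of Theorem 3.3

For a finite sequence $x$ in a Euclidean space, let $\mathrm{TV}(x)=\sum_t\|x(t+1)-x(t)\|$. Define

$$\mathrm{TV}_r(x)=\min\{\mathrm{TV}(z):\max_t\|x(t)-z(t)\|\le r\},\qquad\mathcal E(x)=\int_0^\infty\mathrm{TV}_r(x)\,dr,$$

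$$\mathrm{QV}(x)=\max_{t_0<\dots<t_k}\sum_j\|x(t_{j+1})-x(t_j)\|^2.$$

The *greedy approximation at level $r$* starts at $x(0)$. It holds its value until $x$ is more than $r$ away, and then jumps to the current value of $x$. We use four elementary facts.

1. We have $\mathrm{TV}_{r+r'}(x+x')\le\mathrm{TV}_r(x)+\mathrm{TV}_{r'}(x')$, and hence $\mathcal E(x+x')\le2\mathcal E(x)+2\mathcal E(x')$. Also $\mathcal E(ax)=a^2\mathcal E(x)$, and $\mathcal E(x\circ\tau)\le\mathcal E(x)$ for nondecreasing $\tau$.
2. We have $\mathrm{TV}_r(x)\le\mathrm{QV}(x)/r$, because each greedy jump $\delta$ satisfies $\delta\le\delta^2/r$.
3. Increments of sizes $\delta_j$ over nonoverlapping intervals force $\mathrm{TV}_r(x)\ge\sum_j(\delta_j-2r)_+$. Integration gives $\mathrm{QV}(x)\le4\mathcal E(x)$.
4. If the successive constant pieces of $x$ have values $p_j$, then $\mathcal E(x)\le\sum_j\|p_j\|^2$. Indeed, shrinking each value toward zero gives $\mathrm{TV}_r(x)\le2\sum_j(\|p_j\|-r)_+$.

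**Lemma A.1.** *There is an absolute constant $C$ such that, with $C_d=C\log(2d)$, every Parseval frame in $\mathbb R^d$ satisfies*

$$\mathcal E\Bigl(\sum_if_im_i\Bigr)\le C_d\sum_i\mathcal E(m_i),\qquad\sum_i\mathcal E(f_i^\top x)\le C_d\,\mathcal E(x)$$

*for all scalar sequences $m_i$ and vector sequences $x$.*

*Proof.* Discard zero vectors and put $a_i=\|f_i\|$. Then $\sum_ia_i^2=d$, and $\|\sum_ib_if_i\|\le\|b\|$ for every coefficient vector $b$.

*First inequality.* Let $m^\sigma$ attain $\mathrm{TV}_\sigma(m)$, and put $\theta=1/(2\sqrt d)$. Given $r>0$, set $\sigma_i=ra_i$ and write

$$m_i=m_i^{\sigma_i}+w_i+e_i,\qquad w_i=m_i^{\theta\sigma_i}-m_i^{\sigma_i}.$$

Since $|e_i|\le\theta\sigma_i$, we have $\|\sum_if_ie_i\|\le r/2$ at all times. Also $\mathrm{QV}(\sum_if_iw_i)\le\sum_i\mathrm{QV}(w_i)$. Facts 1–3 give

$$\mathrm{TV}_r\Bigl(\sum_if_im_i\Bigr)\le\sum_ia_i\mathrm{TV}_{ra_i}(m_i)+\frac8r\sum_i\mathcal E(w_i). \tag{7}$$

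Fix $i$ and drop the index. We have $|w|\le(1+\theta)\sigma$, and

$$\mathrm{TV}_u(w)\le\mathrm{TV}_\sigma(m)+\mathrm{TV}_{\max\{\theta\sigma,\,u-\theta\sigma\}}(m).$$

To see this, approximate $m^{\theta\sigma}$ by itself when $u\le2\theta\sigma$, and by $m^{u-\theta\sigma}$ otherwise. Integrating over $0\le u\le(1+\theta)\sigma$ yields

$$\mathcal E(w)\le(1+\theta)\sigma\,\mathrm{TV}_\sigma(m)+2\theta\sigma\,\mathrm{TV}_{\theta\sigma}(m)+\int_{\theta\sigma}^{\sigma}\mathrm{TV}_u(m)\,du.$$

The integral of the right side against $dr/r=d\sigma/\sigma$ is $(3+\theta+\log(1/\theta))\mathcal E(m)$. Integrating (7) proves the first inequality.

*Second inequality.* We use a greedy decomposition by scale, as in Koch and Tataru (2005). Translate so that $x(0)=0$. For $j\in\mathbb Z$, let $x^{(j)}$ be the greedy approximation at level $2^j$, with $n_j$ jumps. Integrating Fact 3 over the intervals $[2^{j-3},2^{j-2}]$ gives $\sum_j4^jn_j\le16\mathcal E(x)$.

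The difference $x_j=x^{(j)}-x^{(j+1)}$ starts at zero, has norm at most $3\cdot2^j$, and has at most $n'_j=n_j+n_{j+1}$ jumps. Using Fact 4 and the Parseval identity,

$$\sum_j4^jn'_j\le20\mathcal E(x),\qquad\mathrm{TV}(x_j)\le6\cdot2^jn'_j,\qquad\sum_i\mathcal E(f_i^\top x_j)\le9\cdot4^jn'_j.$$

Let $\ell=\lceil\log_2(2d)\rceil$. Given $i$ and $r$, choose $k$ with $a_i2^{k+1}\le r<a_i2^{k+2}$. Then $|f_i^\top(x-x^{(k)})|\le r/2$ and $x^{(k)}=\sum_{j\ge k}x_j$. Therefore

$$\mathrm{TV}_r(f_i^\top x)\le\sum_{k\le j<k+\ell}\mathrm{TV}_{r/(2\ell)}(f_i^\top x_j)+a_i\sum_{j\ge k+\ell}\mathrm{TV}(x_j).$$

An index $j$ occurs in the last sum only if $r<a_i2^{j-\ell+2}$. Integrating over $r$ and summing over $i$ gives

$$\sum_i\mathcal E(f_i^\top x)\le(18\ell+24d\,2^{-\ell})\sum_j4^jn'_j\le20(18\ell+12)\,\mathcal E(x).\qquad∎$$

**Convergence.** Fix an in-order bounded schedule and a finite horizon. For each row $f_i^\top$ of $U_v$, put $y_i=f_i^\top h_v$, and let $\bar i$ be its partner under $\Sigma$. Let $m_i(t)$ be the value of $y_{\bar i}$ used in the last update of $v$ before time $t$. If there has been no such update, let it be $y_{\bar i}(0)$.

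Each $m_i$ is a nondecreasing reparametrization of $y_{\bar i}$, so $\mathcal E(m_i)\le\mathcal E(y_{\bar i})$. Moreover,

$$h_v=\gamma\sum_if_im_i+e_v,$$

where $e_v$ equals $((I-\gamma P)h(0))_v$ until the first update of $v$ and is zero afterwards. Facts 1 and 4 and both parts of Lemma A.1 give

$$\sum_v\mathcal E(h_v)\le2\gamma^2C_d^2\sum_v\mathcal E(h_v)+2\|(I-\gamma P)h(0)\|^2.$$

For $\gamma\le1/(2C_d)$, this bounds every $\mathrm{QV}(h_v)$ independently of the horizon. Hence $h(t)$ is Cauchy. Its limit is a fixed point, and so is zero.

**Divergence.** Let $d$ be even. Put $N=2d-1$, $\Omega=\{1,5,\dots,2d-3\}$, and

$$f_t=\sqrt{2/N}\,\bigl(\cos(\pi\nu t/N),\ \sin(\pi\nu t/N)\bigr)_{\nu\in\Omega}\in\mathbb R^d.$$

Then $f_{t+N}=-f_t$. Any $N$ consecutive vectors form a Parseval frame, because all nonzero sums and differences of frequencies are even and smaller than $2N$ in modulus. Their inner products are

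$$k(j)=\langle f_t,f_{t-j}\rangle=\frac2N\sum_{\nu\in\Omega}\cos(\pi\nu j/N).$$

Give the two sides of $K_{N,N}$ states $\pm h(t)$. To compute $h(t)$, let colour $c$ deliver the state at time $\max\{0,t-j\}$, where $j\in\{d,\dots,3d-2\}$ satisfies $t-j\equiv c\pmod N$. This is an in-order round-robin schedule. For $y_t=f_t^\top h(\max\{t,0\})$ and $t\ge1$, we obtain

$$y_t=\gamma\sum_jg_jy_{t-j},\qquad g(z)=\sum_jg_jz^j=-\sum_{j=d}^{3d-2}k(j)z^j.$$

Since $k(j+N)=-k(j)$ and every $\nu\equiv1\pmod4$, the Dirichlet kernel formula gives

$$g(1)=\sum_{|j|<d}k(j)=\frac2N\sum_{\nu\in\Omega}\frac1{\sin(\pi\nu/(2N))}\ge\frac4\pi\sum_{\nu\in\Omega}\frac1\nu\ge\frac{\log(2d+1)}\pi.$$

For $d=2$, $g(1)=4/3$.

Suppose that $\gamma g(1)>1$. Since $g(0)=0$, we can factor $1-\gamma g(z)=(1-z/z_0)b(z)$ with $z_0\in(0,1)$ and $b$ a real polynomial. The quantity $W_t=\sum_jb_jy_{t-j}$ then satisfies $W_t=W_{t-1}/z_0$ for $t\ge1$.

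It remains to make $W_0=h(0)^\top\sum_jb_jf_{-j}$ nonzero. At $\zeta=e^{-\mathrm i\pi/N}$, orthogonality gives $g(\zeta)=-1$, so $b(\zeta)\ne0$. The first two coordinates of $\sum_jb_jf_{-j}$ are the real and imaginary parts of $\sqrt{2/N}\,b(\zeta)$. A suitable $h(0)$ therefore gives exponential growth.

Adding a coordinate on which all restriction maps vanish handles odd $d$. Finally, $\gamma_{\rm ord}(2)\ge\gamma_{\rm any}(2)=3/4$. ∎

### A.4 Proof of Theorem 3.4

We extend a finite initial run by *phases*. In each phase, every node updates at least once and reads its neighbours only at times in the preceding phase. The initial run counts as phase zero. Let $\mathcal W_k(u)$ be the set of walks from $u$ that have exactly $k$ non-loop steps and begin with one. Let $n$ be the total state dimension.

**Lemma A.2.** *Assume $\rho(A_{vv})<1$ for all $v$. Suppose that an initial run of $h\leftarrow Ah$ contains two values of node $u$ with difference $\Delta$. For every $k\ge1$, there is a continuation of $k$ phases whose last phase contains two states that differ at a single node, by a vector of norm at least*

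$$\frac1{2n}\sum_{\omega\in\mathcal W_k(u)}\|A_\omega\Delta\|.$$

*Every node has updated in that phase before either state occurs.*

*Proof.* Let $\mathcal K_v^0$ be the set of values of $v$ in the initial run. Define compact sets by the convergent Minkowski series

$$\mathcal K_v^{k}=\sum_{j\ge0}A_{vv}^j\sum_{x\sim v}A_{vx}\mathcal K_x^{k-1}.$$

We claim that, given a nonempty finite list of points in each $\mathcal K_v^k$ and a tolerance, phase $k$ can make each node visit its list within that tolerance and stop at the last point.

To reach a listed point, truncate its series at $j<m$. This uses finitely many points of the sets $\mathcal K_x^{k-1}$. For $k=1$ these are available exactly. For $k>1$, induction supplies arbitrarily good approximations, and lets phase $k-1$ end near prescribed points independent of $m$. Now $m$ consecutive updates of $v$ produce an approximation of the truncated sum, plus $A_{vv}^m$ times the starting value of $v$. These starting values are bounded independently of $m$. Taking $m$ large, and then the earlier tolerance small, proves the claim.

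The width of a compact set in direction $\xi$ is the maximum minus the minimum of $\xi^\top x$ on the set. Widths add under Minkowski sums. The width of $\mathcal K_v^k$ is therefore at least $\sum|\xi^\top A_\omega\Delta|$, summed over the walks in $\mathcal W_k(u)$ ending at $v$. For some node $v$ and coordinate vector $\xi$, this is at least twice the bound in the lemma.

Nodes do not read one another within a phase. We may therefore update all other nodes first, and then let $v$ approach the two extreme points in turn. ∎

**Part (a), (ii) implies (iii).** Choose $\mu\in(\rho_1(A),1)$ and define norms

$$p_v(\xi)=\sum_{\omega\text{ ending at }v}\mu^{-|\omega|}\|A_\omega^\top\xi\|,$$

including the walk of length zero. They satisfy $\sum_up_u(A_{vu}^\top\xi)\le\mu p_v(\xi)$. Their dual norms therefore satisfy $\|(Ah)_v\|_v\le\mu\max_u\|h_u\|_u$.

**Part (a), (iii) implies (i).** By differentiability, the update shrinks the distance to the equilibrium by a fixed factor on a small block-maximum ball. This gives (3).

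**Part (a), (i) implies (ii).** For a fixed schedule and time, differentiate the map $z(0)\mapsto z(t)$ at the equilibrium. This shows that (3) also holds for $h\leftarrow Ah$. In particular $\rho(A)<1$. Every finite schedule extends to a bounded one, so all finite runs stay within $C\|h(0)\|$.

Given a vector $\Delta$ at a node $u$, take $h(0)=(A-I)^{-1}\Delta$. After one synchronous step, $u$ has held two values with difference $\Delta$.

We first show that $\rho(A_{vv})<1$. Otherwise $\xi^*A_{vv}=\zeta\xi^*$ for some $\xi\ne0$ and $|\zeta|\ge1$. Because $\rho(A)<1$, some neighbour $u$ and real $\Delta$ satisfy $\xi^*A_{vu}\Delta\ne0$. Update $v$ alone $m$ times, choosing between the two values of $u$ by independent fair coins. The variance of $\xi^*h_v$ is then at least $m|\xi^*A_{vu}\Delta|^2/4$, which contradicts the uniform bound.

Now apply Lemma A.2. Pad all phases, including phase zero, with idle slots to a common length $\ell$. The schedule is $2\ell$-bounded, and the two states occur at times at least $k\ell$. By (3),

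$$\sum_{\omega\in\mathcal W_k(u)}\|A_\omega\Delta\|\le4nC\mu^{k/2}\|(A-I)^{-1}\|\,\|\Delta\|.$$

Sum over $k$, over $u$, and over a basis of vectors $\Delta$. Initial loops are controlled by $\sum_j\|A_{uu}^j\|<\infty$. Hence $\sum_kZ_k(A)<\infty$. Some $Z_k(A)$ is then below one, so $\rho_1(A)<1$.

**Part (b).** Call a family of subspaces $(E_v)$ *invariant* if $A_{vu}E_u\subseteq E_v$ for all $u,v$. A maximal chain of invariant families puts the matrices $1_vA1_u$ in a common block-triangular form. The value of $\rho_1$ is the maximum of its values on the diagonal blocks (Morris, 2016, Proposition 2.5). Every run on such a subquotient is the image of a run of $A$. We may therefore assume that $A$ is *irreducible*, meaning that it has no nontrivial invariant family.

The family

$$E_u=\Bigl\{\Delta:\sup_{k\ge1}\sum_{j\ge0}\sum_{\omega\in\mathcal W_k(u)}\|A_\omega A_{uu}^j\Delta\|<\infty\Bigr\}$$

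is invariant. If it were the whole space, then $Z_k(A)=O(k)$, contrary to $\rho_1(A)>1$. So it is zero.

Take any state with nonzero residual $r=(A-I)h$, and choose $u$ with $r_u\ne0$. Since $r_u\notin E_u$, some $\Delta=A_{uu}^jr_u$ has $A_{vu}\Delta\ne0$ for a neighbour $v$. Since $A_{vu}\Delta\notin E_v$, the sums in Lemma A.2 are unbounded in $k$. Updating $u$ alone $j+1$ times produces two values with difference $\Delta$.

The lemma now gives two states that differ at one node $x$ by an arbitrarily large vector $\delta$. Their residuals at $x$ differ by $(A_{xx}-I)\delta$, and $A_{xx}-I$ is invertible. Thus some finite schedule updates every node and more than doubles $\|r\|$.

Every schedule fixes $\ker(A-I)$ pointwise, so its final residual is a linear function of its initial residual. By compactness of the unit sphere in the range of $A-I$, finitely many schedules suffice to double every nonzero residual. Concatenating them gives a bounded schedule with an unbounded run. ∎

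### A.5 Proof of Theorem 3.5

We compare the two Jacobians on the infinite edge-coloured $N$-regular tree, using the standard factorization of Green functions on trees (Woess, 2000). The vertices of the tree are the *reduced words* $p=c_0\cdots c_k$, in which consecutive colours differ. The root is the empty word.

**The target.** Choose a Parseval frame of nonzero vectors with $\gamma\rho(|Q|)>1$. Replace each vector by $m$ copies scaled by $m^{-1/2}$, and call the resulting Parseval frame $f_1,\dots,f_N$. On the tree, $\|P\|\le1$ on $\ell_2$ by (2).

Let $R(p)$ be the block of $(I-\gamma P)^{-1}$ in the row of the root and the column of $p$. Let $\Lambda_c$ be the root block of the inverse of $I-\gamma P$ restricted to the tree with the root's branch of colour $c$ removed. The matrices $R(\varnothing)$ and $\Lambda_c$ are positive definite, with norm at most $1/(1-\gamma)$. Block elimination gives

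$$R(pc)=\gamma R(p)f_cf_c^\top\Lambda_c,\qquad\Lambda_c^{-1}=I-\gamma^2\sum_{c'\ne c}(f_{c'}^\top\Lambda_{c'}f_{c'})\,f_{c'}f_{c'}^\top$$

whenever $pc$ is reduced. Since $\|f_c\|^2\le1/m$, it follows that $\|\Lambda_c-I\|\le1/(m(1-\gamma)^2)$.

Define $K_{cc'}=\gamma f_c^\top\Lambda_cf_{c'}$ for $c\ne c'$, and $K_{cc}=0$. Then

$$R(c_0\cdots c_k)=\gamma R(\varnothing)f_{c_0}\,K_{c_0c_1}\cdots K_{c_{k-1}c_k}\,f_{c_k}^\top\Lambda_{c_k}.$$

If $c\ne c'$ are copies of $i$ and $j$, then $|K_{cc'}|=\frac\gamma m(|Q_{ij}|+O(1/m))$. Extend a nonnegative Perron vector of $|Q|$ to a vector $x$ that is constant on copies. For large $m$ we obtain $|K|x\ge\kappa'x$ with $\kappa'>1$. Fix such an $m$. Then $\kappa:=\rho(|K|)>1$.

Choose $y\ge0$ with $|K|y=\kappa y$, normalized so that $y_{c_0}=1$ for a fixed colour $c_0$. Choose vectors $a,b_c$ with $\gamma a^\top R(\varnothing)f_{c_0}=1$ and $f_c^\top\Lambda_cb_c=y_c$. For $p=c_0\cdots c_k$, put $\sigma(p)=\prod_{j=1}^k\operatorname{sgn}K_{c_{j-1}c_j}$. Summing over reduced words that start with $c_0$,

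$$\alpha_k:=\sum_{p=c_0\cdots c_k}\sigma(p)\,a^\top R(p)b_{c_k}=(|K|^ky)_{c_0}=\kappa^k. \tag{8}$$

**The model.** Let $J_0,J_1,\dots,J_N$ be the derivatives of $T$ in its state arguments at the constant equilibrium. Let $J_s$ be its input derivative, and $J_r$ the state derivative of the readout. A word $\omega$ over $\{0,\dots,N\}$ describes a walk, with $0$ denoting a loop. Write $J_\omega$ for the product of the corresponding matrices in the order of the word.

Robustness on one frame graph and Theorem 3.4 give

$$\sum_\omega\|J_\omega\|<\infty. \tag{9}$$

The Neumann series of the state Jacobian therefore converges on every frame graph, and the implicit function theorem applies. For $u\ne v$, the block $(\widehat R_G)_{vu}$ is the sum of $J_rJ_\omega J_s$ over words leading from $v$ to $u$. Define $\widehat R(p)$ by the same sum on the tree.

Let $\varepsilon$ be the supremum in the theorem. Frame graphs of arbitrarily large girth exist, because the free product of $N$ groups of order two is residually finite. The series for $R_G$ and $\widehat R_G$ converge uniformly in $G$. Letting the girth grow gives $\|\widehat R(p)-R(p)\|\le\varepsilon$ for every nonempty $p$.

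Let $\Phi_c$ be the sum of $J_\omega$ over walks from the root that first reach its neighbour $c$ at their last step. Let $\Phi$ be the sum over closed walks. Cutting a walk at its first visits to the successive vertices on the path to $p$ gives

$$\widehat R(c_0\cdots c_k)=J_r\Phi_{c_0}\cdots\Phi_{c_k}\Phi J_s.$$

Define $\widehat\alpha_k$ as in (8), with $\widehat R$ in place of $R$. Then $\widehat\alpha_k=\xi^\top M^k\xi'$ for fixed vectors $\xi,\xi'$, where $M$ is the $Nw\times Nw$ matrix with blocks $M_{cc'}=\operatorname{sgn}(K_{cc'})\Phi_{c'}$. Each block of $M^k$ is a signed sum of $J_\omega$ over distinct words of length at least $k$. By (9), $M^k\to0$, so all eigenvalues of $M$ lie in the open unit disc.

**Comparison.** The sum (8) has at most $N^k$ terms. Hence $|\alpha_k-\widehat\alpha_k|\le C_0\varepsilon N^k$, where $C_0=\|a\|\max_c\|b_c\|$ does not depend on the model.

Let $\chi(z)=\sum_k\chi_kz^k$ be the characteristic polynomial of $M$. The location of its roots gives $|\chi_k|\le\binom{Nw}k$, and Cayley–Hamilton gives $\sum_k\chi_k\widehat\alpha_k=0$. Therefore

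$$(\kappa-1)^{Nw}\le|\chi(\kappa)|=\Bigl|\sum_k\chi_k(\alpha_k-\widehat\alpha_k)\Bigr|\le C_0\,\varepsilon\,(1+N)^{Nw}.$$

This proves the lower bound.

For the upper bound, use states $z^1,\dots,z^k$ with updates $z^1\leftarrow s$ and $z^j\leftarrow s+\gamma Pz^{j-1}$. All products along walks of length $k$ vanish, so $\rho_1=0$ and the model is robust. Its equilibrium output is $z^k=\sum_{j<k}\gamma^jP^js$, with error at most $\gamma^k/(1-\gamma)$ in operator norm. ∎

### A.6 Proof of Theorem 3.6

**Necessity.** The spaces $\ker D_v$ split off orthogonally. They contribute sections supported at single nodes, with zero edge values, so we may remove them. Then $0\prec D_v\preceq I$ and $\rho(P_{vv})<1$. Theorem 3.4(b) gives $\rho_1(P)\le1$.

For a vector $\xi$ at node $u$, define

$$\|\xi\|_*=\sup_{\mathcal S}\sum_{\omega\in\mathcal S}\|P_\omega\xi\|.$$

The supremum runs over finite sets of walks from $u$ in which no walk is an initial segment of another. We have $\|\xi\|_*\ge\|\xi\|$ and

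$$\sum_v\|P_{vu}\xi\|_*\le\|\xi\|_*. \tag{10}$$

We show that this supremum is finite. Since $P$ is symmetric, orthogonal complements of invariant families are invariant. Thus $P$ is a direct sum of irreducible parts. By (10), the vectors with finite supremum form an invariant family.

Suppose that this family is zero in some irreducible part. By compactness there is an $\ell$ such that every vector $\xi$ in that part has an admissible set of walks, of length at most $\ell$, with sum at least $2\|\xi\|$. Extend each walk by the set assigned to its resulting vector, and repeat. After $j$ rounds we obtain $\sum_{k\le j\ell}Z_k(P)\ge2^j$, which contradicts $\rho_1(P)\le1$.

Hence $\|h\|_*=\sum_v\|h_v\|_*$ is a norm. By (10), $P$ is nonexpansive in this norm. So is $\Pi=\lim_k((I+P)/2)^k$, the orthogonal projection onto the space $\mathcal H$ of global sections.

On $\mathcal H$, define $M_{vu}=\Pi1_vP1_u$. For $x\in\mathcal H$,

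$$\sum_{v,u}M_{vu}x=x,\qquad\sum_{v,u}\|M_{vu}x\|_*\le\|x\|_*.$$

If $x$ is an extreme point of the unit ball of $\mathcal H$, every $M_{vu}x$ must therefore be a multiple of $x$. Extreme points span $\mathcal H$, so the operators $M_{vu}$ commute. They are also symmetric, because for global sections $x,y$ and $e=\{u,v\}$,

$$\langle y,M_{vu}x\rangle=\langle F_{ve}y_v,F_{ve}x_v\rangle,\qquad\langle y,M_{vv}x\rangle=\langle y_v,(I-D_v)x_v\rangle.$$

A common orthonormal eigenbasis satisfies the edge conditions in (5). Summing these identities at $v$ gives the node conditions.

**Sufficiency.** Suppose that (5) holds and that the sections span every node stalk. The nonzero vectors $x_v^i$ then form an orthogonal basis at $v$. Put $w_e^i=\|F_{ve}x_v^i\|^2$, which vanishes if $x^i$ vanishes at either endpoint of $e$. Taking the inner product of the update with a nonzero $x_v^i$ gives

$$c_v^i\leftarrow c_v^i+\sum_{e=\{u,v\}}\frac{w_e^i}{\|x_v^i\|^2}\,(c_u^i-c_v^i).$$

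Because $\sum_{e\ni v}w_e^i=\langle x_v^i,D_vx_v^i\rangle\le\|x_v^i\|^2$, this is a convex combination. Under every schedule, each $c_v^i$ stays between the minimum and maximum of the initial values of $c^i$. ∎
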